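# Does Horizon Independence Survive a Second Demonstrator? Tight Lower Bounds for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior cloning with the logarithmic loss imitates an expert from a finite class $\Pi$ using a number of trajectories that does not grow with the horizon $H$, and in the worst case online interaction does no better (Foster, Block and Misra, 2024). This theory assumes that every demonstration is a rollout of one policy in $\Pi$. A supervised learner would ask for less, namely that $\Pi$ contain the conditional law of the action given the state.

We show that weakening the assumption in this way costs a factor of $H$. (i) With optimal demonstrators, stationary policies, dense rewards and unit recovery cost, the minimax offline regret from $n$ trajectories is $\Theta(H^2\log|\Pi|/n)$, while Dagger achieves $O(H\log|\Pi|/n)$. Up to a logarithm, two demonstrators and 32 policies already produce this gap. (ii) With arbitrary demonstrators, every offline or online algorithm needs $\Omega(H^3/\varepsilon^2)$ trajectories to reach regret $\varepsilon$, even when $|\Pi|=2$. More generally, the cost equals the time span over which the demonstrator's choices are correlated. Log-loss behavior cloning attains the offline bounds, and knowledge of the dynamics removes the cost.

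## 1 Introduction

Imitation learning (IL) asks for a policy that matches a demonstrator on a reward the learner never sees. The standard offline method, behavior cloning, fits the action as a function of the state. For per-step rewards in $[0,1]$, its classical analysis gives regret of order $H^2\log|\Pi|/n$ (Ross and Bagnell, 2010). The online algorithm Dagger saves a factor of $H$ when mistakes are recoverable (Ross et al., 2011). Foster, Block and Misra (2024), henceforth FBM, showed that log-loss behavior cloning saves the same factor without any interaction.

Their argument treats behavior cloning as maximum likelihood over whole trajectories, so it needs the law of the trajectory to be realizable. This is more than realizability of the supervised problem. The two differ when the demonstrator's choices are correlated across time, as happens when data is pooled from several operators or when an operator has habits (Mandlekar et al., 2021; Lazzati et al., 2026). Under the weaker condition the approximation error is still zero, behavior cloning is still consistent, and its target still earns the demonstrator's reward. This leads to our question:

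> *Is a well-specified supervised learning problem enough for horizon-independent imitation, by behavior cloning or by any other algorithm?*

### 1.1 Background: Two Notions of Realizability

**Markov decision processes.** We consider episodic MDPs with finite state and action spaces and horizon $H$. Rewards are nonnegative and sum to at most $R$ along every trajectory. They are *dense* if they lie in $[0,1]$ and $R=H$. We write $\mathbb P^\pi$ for the trajectory law of a policy and $J(\pi)$ for its expected reward.

The class $\Pi$ is finite and consists of Markov policies. A Markov policy is *optimal* if it takes only optimal actions at every state and step. The recoverability parameter of $\pi^\star$ is $\mu=\max_{h,x,a}\{V_h^{\pi^\star}(x)-Q_h^{\pi^\star}(x,a)\}$.

**Demonstrators.** A demonstrator chooses each action at random, based on the states so far and its own earlier choices. Let $\mathcal F_h$ be generated by the first $h$ state-action pairs of a demonstration, with $\mathcal F_h$ trivial for $h\le0$.

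**Assumption 1.1 (Realizability at lag $\tau$).** There is $\pi^\star\in\Pi$ such that, for all $h$ and $a$,
$$\mathbb P(a_h=a\mid x_h,\mathcal F_{h-\tau})=\pi_h^\star(a\mid x_h).$$

The case $\tau=1$ is the assumption of FBM. The case $\tau=H$ says only that the supervised problem is well specified.

For every $\tau$, induction on $h$ shows that $(x_h,a_h)$ has the same law under the demonstrator and under $\pi^\star$ (Derman and Strauch, 1966). The demonstrator therefore has value $J(\pi^\star)$, and every per-step population loss is the same as if $\pi^\star$ had generated the data.

Our hard demonstrators are *pools*. At the start of each episode a hidden index $z$ is drawn, and a stationary Markov policy $\pi^z$ acts throughout. All our pools have mean $\mathbb E_z[\pi^z]=\pi^\star$.

**Offline and online learners.** An offline learner receives $n$ independent demonstrations. An online learner acts for $n$ episodes, and the demonstrator labels each state before the learner moves. Both know $\Pi$, but neither knows the dynamics or the rewards. In our lower bounds the output $\hat\pi$ may be any randomized, history-dependent policy.

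### 1.2 Contributions

| Expert | Lag | Offline | Online | Offline, known dynamics |
|---|---|---|---|---|
| Optimal, $\mu=1$ | $1$ (FBM) | $H/n$ | $H/n$ | $H/n$ |
| Optimal, $\mu=1$ | $H$ | $\mathbf{H^2/n}$ | $H/n$ | $H/n$ |
| Arbitrary | $1$ (FBM) | $H/\sqrt n$ | $H/\sqrt n$ | $H/\sqrt n$ |
| Arbitrary | $H$ | $\mathbf{H^{3/2}/\sqrt n}$ | $\mathbf{H^{3/2}/\sqrt n}$ | $H/\sqrt n$ |

*Table 1: Minimax regret up to logarithmic factors, for dense rewards, $|\Pi|=O(1)$ and $n\ge H$. The bold lower bounds are new. The others follow from Theorems 2.2 and 3.2 of FBM. The online entry in the second row assumes that labels are also well specified on the learner's rollouts.*

1. **The quadratic gap returns.** For optimal demonstrators, every offline algorithm has worst-case regret $\Omega(H\tau\log|\Pi|/n)$, provided $\log|\Pi|\gtrsim\log^2\tau$. At $\tau=H$ this is the classical rate, now as an information-theoretic lower bound for stationary classes. Dagger does better by a factor of $H$ on the same instances.

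2. **A cubic lower bound for general experts.** A pool of two demonstrators forces regret $\Omega(R\sqrt{\tau/n})$ on every offline or online algorithm.

3. **Matching upper bounds.** Log-loss behavior cloning attains both rates without knowing $\tau$. With known dynamics, a different algorithm has no dependence on $\tau$.

### 1.3 Paper Organization

Section 2 treats optimal experts, Section 3 general experts, and Section 4 known dynamics. Related work and complete proofs are in the appendix.

**Notation.** We write $D_{\mathsf H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $[n]=\{1,\dots,n\}$. The symbols $c,C$ denote positive absolute constants.

## 2 Horizon Dependence for Optimal Experts

### 2.1 Log-Loss Behavior Cloning with Correlated Demonstrations

The algorithm LogLossBC returns a policy $\hat\pi\in\Pi$ that maximizes $\sum_{i,h}\log\pi_h(a_h^i\mid x_h^i)$. It estimates $\mathbb P^{\pi^\star}$ even though the data need not come from that law.

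**Theorem 2.1 (Supervised learning guarantee at lag $\tau$).** Under Assumption 1.1, with probability at least $1-\delta$, LogLossBC satisfies
$$D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\le\varepsilon_n:=\frac{200\,\tau\log(2|\Pi|/\delta)}{n}.$$
On this event $J(\pi^\star)-J(\hat\pi)\le R\sqrt{\varepsilon_n}$. If $\pi^\star$ is optimal, then $J(\pi^\star)-J(\hat\pi)\le R\varepsilon_n$.

### 2.2 A Matching Lower Bound

Our first main result shows that no offline algorithm avoids the factor $\tau$.

**Theorem 2.2 (Lower bound for optimal experts).** Let $H\ge2$, $\tau\in[H]$ and $n,d\in\mathbb N$. In each of the cases

- **(a)** $|\Pi|\le32^d$ and $\varepsilon=\dfrac{\tau d}{n\log(2\tau)}$,
- **(b)** $\log|\Pi|\le C(d+\log^2\tau)$ and $\varepsilon=\dfrac{\tau d}{n}$,

there is a class $\Pi$ of stationary policies of the stated size, on $\mathrm{poly}(n,H,d)$ states and two actions, with the following property. For every offline algorithm there are a stationary MDP with rewards in $\{0,1\}$ and a pool of optimal policies such that Assumption 1.1 holds, $\pi^\star$ is optimal, $\mu=1$, and
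$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge cH\min\{1,\varepsilon\}.$$
In case (a) with $d=1$, the pool has at most two members.

For $d\ge\log^2\tau$, case (b) matches Theorem 2.1 up to a constant. If large pools are allowed, every member can also be taken deterministic (Remark C.1).

### 2.3 Consequences for Online versus Offline Imitation Learning

Dagger is unaffected by correlation, since one label per episode is enough for it. The next statement is the standard analysis in our setting.

**Proposition 2.1 (Regret of Dagger).** Let $\pi^\star\in\Pi$ be optimal. Suppose that along the rollout of any Markov policy, the label at step $h$ has conditional law $\pi_h^\star(\cdot\mid x_h)$ given $x_h$. Then a log-loss version of Dagger satisfies
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\frac{\mu H\log|\Pi|}{n}.$$

The hypothesis on labels holds for every pool with mean $\pi^\star$, and hence for the instances of Theorem 2.2. Interaction is therefore worth a factor of $\tau$, even under full parameter sharing. The equivalence of offline and online IL found by FBM is the case $\tau=1$.

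### 2.4 Proving Theorem 2.2: How Does One Hidden Coin Amplify Error?

Suppose actions are $\pm1$ and $\pi^\star$ plays them with a small unknown mean $\theta$. A random half of the steps are *flagged*, and only flagged actions affect the state. The flags are hidden from the learner by a rich observation space.

The demonstrator tosses one coin $z\in\{\pm1\}$ with mean $4\theta$. It then plays with mean $\theta$ on flagged steps and mean $z/2-\theta$ on the others. There are two ways to average this rule:

- Averaging over the coin gives mean $\theta$ at every state, so the supervised problem is well specified.
- Averaging over the flag gives mean $z/4$, so a whole demonstration reveals no more about $\theta$ than one coin toss.

The learner thus knows $\theta$ only to within $1/\sqrt n$. Over $\tau$ steps, the environment can detect an error of order $1/\sqrt\tau$. When it does, it sends the learner to a state that the demonstrations rarely reach and where the learner does not know the right action.

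A single such test needs a false-alarm probability of about $1/\tau$, which costs the logarithm in case (a). For case (b) we use a cascade of tests. Each is reached by fewer demonstrations than the one before, so its parameter is known less accurately and the test can be shorter. The lengths then decay geometrically.

## 3 Horizon Dependence for General Stochastic Experts

When the expert is not optimal, interaction does not help.

**Theorem 3.1 (Lower bound for general experts).** Let $H\ge2$, $\tau\in[H]$, $n\in\mathbb N$ and $R>0$. There is a class of two stationary policies, on $\mathrm{poly}(n,H)$ states and two actions, with the following property. For every offline or online algorithm there are a stationary MDP with rewards in $[0,R/H]$ and a pool of two policies such that Assumption 1.1 holds and
$$\mathbb P\Big(J(\pi^\star)-J(\hat\pi)\ge cR\min\big\{1,\sqrt{\tau/n}\big\}\Big)\ge\frac18.$$

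Take $\tau=H$. With $R=1$, reaching a small constant regret takes $\Omega(H)$ trajectories. With dense rewards, reaching regret $\varepsilon$ takes $\Omega(H^3/\varepsilon^2)$ trajectories. The proof is unchanged if the learner is told which demonstrator produced each episode.

**Variance-dependent bounds.** Let $\sigma_{\pi^\star}^2=\sum_h\mathbb E^{\pi^\star}[(Q_h^{\pi^\star}(x_h,a_h)-V_h^{\pi^\star}(x_h))^2]$. Theorem 3.1 of FBM converts our Theorem 2.1 into regret
$$\widetilde O\Big(\sqrt{\sigma_{\pi^\star}^2\,\tau\log|\Pi|/n}+R\tau\log|\Pi|/n\Big).$$
Neither factor of $\tau$ can be removed. For the first, apply our Theorem 3.1 with reward range $\sigma$, which gives $\sigma_{\pi^\star}^2\le\sigma^2$ by their Proposition 3.1. For the second, the instances of Theorem 2.2 have $\sigma_{\pi^\star}^2=0$.

## 4 Benefits of Known Dynamics

The lower bounds of FBM hold even when the dynamics are known. At larger lags, this knowledge is worth a factor of $\tau$.

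**Proposition 4.1.** Suppose Assumption 1.1 holds at any lag, and the initial distribution and transitions are known. Let $\varepsilon=2\log(|\Pi|/\delta)/n$. There is an offline algorithm that returns $\hat\pi\in\Pi$ and, with probability at least $1-\delta$, has regret at most $R\sqrt\varepsilon$. If $\pi^\star$ is optimal, the bound improves to $R\varepsilon$.

The algorithm tests between the sets of trajectory laws that are compatible with each candidate policy.

## 5 Discussion

Horizon-independent imitation relies on the expert drawing fresh randomness at every step. When its choices are correlated over $\tau$ steps, the offline sample complexity grows by a factor of $\tau$, although every per-step population loss stays the same.

Our results are consistent with those of FBM. All lags are equivalent when $\pi^\star$ is deterministic, or when the state contains the full history, as in autoregressive generation.

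We leave three questions open:

- Is the logarithm in Theorem 2.2(a) necessary for classes of constant size?
- What is the exact dependence on $|\Pi|$ in Theorem 3.1?
- What are the rates on state spaces too small to hide the dynamics?

## A Additional Related Work

**Separations between offline and online IL.** Rajaraman et al. (2020, 2021) prove an $H^2$ versus $H$ gap for non-stationary tabular policies. There the extra factor comes from $\log|\Pi|\propto H$. Later separations use continuous actions (Simchowitz et al., 2025), noisy labels (Sriraman et al., 2026), or a learner that cannot represent the expert's policy (Viano et al., 2026; Zhang et al., 2026). To our knowledge, Theorem 2.2 is the first separation by a factor of $H$ for a finite stationary class with a well-specified supervised problem and clean labels.

**Misspecification.** FBM (Theorem C.1), Rohatgi et al. (2025), Xu et al. (2026) and Jiang et al. (2026) study how a divergence between trajectory laws enters the final error. We set the per-step approximation error to zero and find horizon dependence in the estimation error.

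**Correlated demonstrators.** Swamy et al. (2022) study temporally correlated noise that confounds states and actions and so biases behavior cloning. Our instances have no such bias. The benefit of known dynamics in Proposition 4.1 is in the spirit of moment matching (Abbeel and Ng, 2004; Swamy et al., 2021).

**Techniques.** Hiding latent states behind a random labeling is a standard device in lower bounds (e.g., Foster et al., 2022). Splitting a dependent sum into residue classes goes back to Hoeffding (1963). The second-moment step in Theorem 2.1 is a last-exit decomposition, as in Benjamini et al. (1995). Lemma C.1 is a variant of subadditivity for Hellinger distance (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). The use of opposite rewards in Theorem 3.1 follows FBM.

## B Technical Tools

### B.1 From Hellinger Distance to Regret

**Lemma B.1.** Let $Q,Q'$ be the trajectory laws of two history-dependent policies in one MDP. Then $J(Q)-J(Q')\le R\,D_{\mathsf H}(Q,Q')$. If $Q$ almost surely takes only optimal actions, then $J(Q)-J(Q')\le R\,D_{\mathsf H}^2(Q,Q')$.

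**Proof.** The first bound follows from $D_{\mathsf{TV}}\le D_{\mathsf H}$.

For the second, let $E$ be the event that some action is suboptimal. Since $Q(E)=0$, we have $Q'(E)\le D_{\mathsf H}^2(Q,Q')$. Modify the second policy so that it switches to an optimal policy instead of taking its first suboptimal action. The modified policy has value $J(Q)$, and it can be coupled to agree with the original outside $E$. ∎

### B.2 Hiding Part of the State

Consider an instance whose states are pairs $(y,\omega)\in\mathcal Y\times\Omega$. Call $y$ *public* and $\omega$ *private*, and suppose that policies in $\Pi$ depend only on $y$. A learner is *blind* if neither it nor its output policy sees $\omega$.

Given a bijection $\psi:\Omega\times[N]\to[N|\Omega|]$, define the *masked* instance as follows. Each time the state $(y,\omega)$ is entered, it is presented as $(y,\psi(\omega,\xi))$ for a fresh uniform $\xi\in[N]$. We call the second coordinate a *tag*.

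For fixed $\psi$ this only adds independent noise to the state and renames it. It therefore preserves stationarity, values, optimality, $\mu$ and Assumption 1.1.

**Lemma B.2.** Let $\eta\in(0,1)$, $T=(n+2)H$ and $N\ge3T^2/\eta^3$. For every offline or online learner there is a blind learner of the same kind with the following property. On every instance, with $\psi$ uniformly random, the values of their output policies can be coupled to differ by at most $\eta R$ with probability at least $1-\eta$.

**Proof.** The blind learner runs the given learner, and later its output policy, on independent uniform tags that it generates itself. Call this the ideal process, and call the masked one the real process. Extend both by two independent rollouts of the output policy, with returns $G$ and $G'$.

In the real process, condition on all $T$ values of $\xi$ being distinct, and sample $\psi$ lazily. Each tag is then uniform among the unused tags, whatever the past and the current private state. This is exactly the ideal process conditioned on distinct tags. Each conditioning fails with probability at most $T^2/(2N)$, so the two processes are within $T^2/N$ in total variation.

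Let $J$ be the value of the output policy in the masked instance, and let $\bar J$ be its value when it is fed independent tags. In the ideal process, $\mathbb E[(G-\bar J)(G'-\bar J)]=0$. In the real process, the same expectation equals $\mathbb E[(J-\bar J)^2]$. Hence
$$\mathbb E[(J-\bar J)^2]\le2R^2T^2/N.$$

Now couple the two processes optimally and apply Markov's inequality. The total failure probability is at most $T^2/N+2T^2/(N\eta^2)\le\eta$. ∎

### B.3 Gates

A *gate* has a length $L$, a bias $\theta$ and a center $\beta$, with $|\theta|,|\beta|\le1/4$. Actions are $\pm1$.

**States.** The public state identifies the gate and the step within it. The private state consists of a flag $f\in\{0,1\}$, redrawn uniformly at every step, and a counter $S$ that starts at $0$.

**Dynamics.** If $f=1$ and action $a$ is taken, then $a$ is added to the counter with probability
$$\frac1{2(1+\beta a)}.$$
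In all other cases the counter is unchanged. We clip it to $[-H,H]$, which affects only unreachable states.

**Policies.** The policy $\pi^\star$ plays with mean $\theta$. The demonstrator holds a coin $z\in\{\pm1\}$ with mean $4\theta$. It plays with mean $\theta$ when $f=1$ and with mean $z/2-\theta$ when $f=0$.

**Lemma B.3.**

1. The demonstrator's policy has mean $\pi^\star$, and the state sequence of a demonstration is independent of $z$.
2. Given $z$ and everything a blind learner has seen, the demonstrator's next action or label has mean $z/4$.
3. Let $\beta=\theta$. Given $z$, the pairs (action, counter increment) in a demonstration are i.i.d., with a law that does not depend on $\theta$. The increment takes each of the values $\pm1$ with probability $1/8$.
4. Let $\beta=\theta$, and fix $L$ actions with average $\bar a$. The increments are independent, and the final counter has mean $L(\bar a-\theta)/(4(1-\theta^2))$.
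5. The KL divergence from the law of $z$ to a fair coin is at most $16\theta^2$.

**Proof.**

1. We have $\mathbb E[z/2-\theta]=\theta$. The state is affected only by flagged actions, whose law does not involve $z$.
2. The current flag is fresh, and $\frac12\theta+\frac12(z/2-\theta)=z/4$.
3. The action equals $a$ with probability $(1+za/4)/2$. It equals $a$ and is added to the counter with probability $\frac12\cdot\frac{1+\theta a}2\cdot\frac1{2(1+\theta a)}=\frac18$.
4. Action $a$ has mean increment $\frac a{4(1+\theta a)}=\frac{a-\theta}{4(1-\theta^2)}$.
5. The KL divergence is at most the $\chi^2$-divergence, which equals $16\theta^2$. ∎

## C Proofs from Section 2

### C.1 Proof of Theorem 2.1

Fix $\pi\in\Pi$. Define $w_{H+1}=0$ and
$$g_h(x)=1-\sum_a\sqrt{\pi_h^\star(a\mid x)\pi_h(a\mid x)},$$
$$w_h(x)=g_h(x)+(1-g_h(x))\,\mathbb E^{\pi^\star}[w_{h+1}(x_{h+1})\mid x_h=x].$$
Both functions take values in $[0,1]$.

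**Lemma C.1.** $D_{\mathsf H}^2(\mathbb P^\pi,\mathbb P^{\pi^\star})\le20\,\mathbb E[w_1(x_1)]$.

**Proof.** Let $u_h(x)\in[0,1]$ be half the squared Hellinger distance between the continuations of the two policies from $x_h=x$, with $u_{H+1}=0$. Put $\phi(t)=t+t^2$. We show $\phi(u_h)\le10w_h$ by backward induction. This suffices, since the distance in the lemma equals $2\mathbb E[u_1(x_1)]$.

Fix $x$, and write $p=\pi_h^\star(\cdot\mid x)$, $q=\pi_h(\cdot\mid x)$ and $g=g_h(x)$. Let $\bar u(a)=\mathbb E[u_{h+1}\mid x,a]$, and let $M$ and $v$ be the mean and variance of $\bar u$ under $p$. By Cauchy–Schwarz,
$$u_h(x)=g+\sum_a\sqrt{pq}\,\bar u=g+(1-g)M+\sum_a(\sqrt q-\sqrt p)\sqrt p\,(\bar u-M)\le M+g+\sqrt{2gv}.$$

Let $\Phi=\mathbb E^{\pi^\star}[\phi(u_{h+1})\mid x]$, so that $\phi(M)+v\le\Phi\le2$. Since $\phi$ is increasing and $3$-Lipschitz on $[0,1]$,
$$\phi(u_h(x))\le\Phi-v+3g+3\sqrt{2gv}\le\Phi+8g\le10g+(1-g)\Phi.$$
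By the induction hypothesis, the last expression is at most $10w_h(x)$. ∎

From now on, expectations without a superscript refer to a demonstration. Let $\ell=\log(2|\Pi|/\delta)$.

**The empirical error is small.** Define
$$Y_h=\tfrac12\log\frac{\pi_h(a_h\mid x_h)}{\pi_h^\star(a_h\mid x_h)}+g_h(x_h).$$
Assumption 1.1 gives $\mathbb E[e^{Y_h}\mid x_h,\mathcal F_{h-\tau}]=(1-g_h)e^{g_h}\le1$. So the sum of the $Y_h$ over any residue class modulo $\tau$ has exponential moment at most $1$. By convexity, $\mathbb E\exp(\tau^{-1}\sum_hY_h)\le1$.

Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, we have $\sum_{i,h}Y_h^i\le\tau\ell$ for every $\pi$. For $\pi=\hat\pi$ the log-likelihood ratio is nonnegative, so
$$\sum_{i,h}g_h(x_h^i)\le\tau\ell.\tag{1}$$

**Passing to the rollout law.** Define
$$b_h(x)=w_h(x)-\mathbb E^{\pi^\star}[w_{h+1}(x_{h+1})\mid x_h=x]\in[0,g_h(x)],\qquad B=\sum_hb_h(x_h).$$
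By Assumption 1.1,
$$\mathbb E[b_t(x_t)\mid\mathcal F_{t-\tau}]=\mathbb E[w_t(x_t)-w_{t+1}(x_{t+1})\mid\mathcal F_{t-\tau}].$$
Telescoping gives $\mathbb E B=\mathbb E w_1(x_1)$ and $\mathbb E[\sum_{t\ge h+\tau}b_t(x_t)\mid\mathcal F_h]\le1$. Since each $b_t\le1$,
$$\mathbb E B^2\le2\,\mathbb E\sum_hb_h(x_h)\sum_{t\ge h}b_t(x_t)\le2(\tau+1)\mathbb E B\le4\tau\,\mathbb E B.$$

Take $\lambda=1/(4\tau)$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ yields $\mathbb Ee^{-\lambda B}\le e^{-\lambda\mathbb EB/2}$. Hence, with probability at least $1-\delta/2$, every $\pi$ satisfies
$$\tfrac n2\,\mathbb E B\le\sum_iB^i+4\tau\ell.$$

For $\pi=\hat\pi$, inequality (1) and $b_h\le g_h$ now give $\mathbb Ew_1(x_1)\le10\tau\ell/n$. Lemma C.1 proves the Hellinger bound, and Lemma B.1 gives the regret bounds. ∎

### C.2 Proof of Theorem 2.2

Let $\bar\tau=\min\{\tau,\lfloor H/2\rfloor\}$, so that $\bar\tau\ge\tau/3$.

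**Parameters.** Fix an integer $m\ge0$, a probability $p\in(0,1]$, and positive integers $d_1,\dots,d_{m+1}$. For each $k\in[m]$, fix an integer $K_k$, a spacing $\Delta_k$ with $K_k\Delta_k\le1/4$, and $\rho_k\in(0,1)$. Set
$$L_k=\big\lceil512\log(2/\rho_k)/\Delta_k^2\big\rceil\quad(k\le m),\qquad n_k=np\prod_{j<k}\rho_j\quad(k\le m+1).$$

An instance is specified by biases $\theta_{k,i}\in\{\Delta_k,2\Delta_k,\dots,K_k\Delta_k\}$ for $k\in[m]$ and $i\in[d_k]$, and by signs $\alpha_i\in\{\pm1\}$ for $i\in[d_{m+1}]$.

**Dynamics.** With probability $1-p$ the episode starts in an absorbing *safe* state. Otherwise it starts at level $1$. On entering level $k$, a public index $i\in[d_k]$ is drawn uniformly.

- If $k\le m$, the episode passes through a gate of length $L_k$ whose bias and center both equal $\theta_{k,i}$. It is *released* to the safe state if the final counter satisfies $|S|<\Delta_kL_k/16$. Otherwise it enters level $k+1$.
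- If $k=m+1$, it stays in an absorbing *trap* state $i$.

**Rewards and policies.** Every action earns reward $1$, except that action $-\alpha_i$ in trap $i$ earns $0$.

The demonstrator draws an independent coin for each gate at the start of the episode. In gates, it and $\pi^\star$ act as in Appendix B.3. Both play $+1$ in the safe state and $\alpha_i$ in trap $i$. Let $\Pi$ contain the policies $\pi^\star$ of all instances, so that
$$|\Pi|=2^{d_{m+1}}\prod_{k\le m}K_k^{d_k}.$$

In each instance, $\pi^\star$ and every member of the pool earn reward $1$ at every state. They are therefore optimal, and $\mu=1$.

**Lemma C.2.** Suppose $\sum_kL_k\le\bar\tau$ and
$$\sum_{k=1}^m\Big(\frac1{K_k}+\rho_k+3K_k\Delta_k\sqrt{\frac{n_k}{d_k}}\Big)+\frac{n_{m+1}}{d_{m+1}}\le\frac14.\tag{2}$$
Then every instance satisfies Assumption 1.1, and every blind offline learner has expected regret at least $pH/8$ on a uniformly random instance.

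**Proof.** *Realizability.* For $h\le\tau$, the field $\mathcal F_{h-\tau}$ is trivial and Lemma B.3(1) gives the assumption. For $h>\tau$, the episode has left the gates, and the demonstrator agrees with $\pi^\star$.

*Information in the data.* By Lemma B.3(3) and Hoeffding's inequality, a demonstration that enters level $k\le m$ continues to level $k+1$ with probability at most
$$2\exp(-\Delta_k^2L_k/512)\le\rho_k.$$
So the expected number of demonstrations that visit index $i$ at level $k$ is at most $n_k/d_k$.

Fix all parameters except $\theta_{k,i}$. Let $P_\theta$ be the law of the blind dataset when $\theta_{k,i}=\theta$, where we also allow $\theta=0$. Augment the dataset with the coins and counter increments of the visited gates. By Lemma B.3(3), $\theta$ then enters only through one coin for each visit to gate $(k,i)$. The chain rule, Lemma B.3(5) and Pinsker's inequality give
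$$D_{\mathsf{TV}}(P_\theta,P_0)\le\sqrt{8\theta^2n_k/d_k}\le3K_k\Delta_k\sqrt{n_k/d_k}.\tag{3}$$

*The learner's rollout.* Condition on the test episode starting at level $1$, and draw its indices $i_1,\dots,i_{m+1}$ in advance. Define a *virtual run* by showing the output policy the public states of all $m$ gates and then those of the trap, as if it were never released. The real run can be coupled to agree with the virtual run until its release. The virtual actions depend on the instance only through the training data.

Let $\bar a_k$ be the average virtual action at level $k$, and fix $i_k=i$. The events $\{|\bar a_k-\theta|<\Delta_k/2\}$ are disjoint as $\theta$ ranges over its $K_k$ values. Under $P_0$ their average probability is thus at most $1/K_k$. By (3),
$$\mathbb P\big(|\bar a_k-\theta_{k,i_k}|<\Delta_k/2\big)\le\frac1{K_k}+3K_k\Delta_k\sqrt{n_k/d_k}.$$

Outside this event, Lemma B.3(4) shows that the final counter has conditional mean at least $\Delta_kL_k/8$ in absolute value. By Hoeffding's inequality, release then has probability at most $\rho_k$. So the probability of release at any level is at most the sum over $k$ in (2).

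Let $W\in[0,1]$ be the fraction of wrong virtual actions in the trap. If no demonstration visits trap $i_{m+1}$, its sign is uniform given the data. Hence $\mathbb EW\ge\frac12(1-n_{m+1}/d_{m+1})$. A run that is never released spends at least $H/2$ steps in the trap. The expected regret is therefore at least
$$p\cdot\frac H2\big(\mathbb EW-\mathbb P(\text{release})\big)\ge\frac{pH}8.\qquad∎$$

Now apply Lemma B.2 with $R=H$ and $\eta=p/32$. The expected values of the two learners differ by at most $2\eta H$. So every offline learner has expected regret at least $pH/16$ on some masked instance.

It remains to choose the parameters. In every case below $p\gtrsim1/n$, so the state space has polynomial size. Let $c_0$ be a small absolute constant and $\tau_0$ a large one.

**Small lags.** If $\bar\tau\le\tau_0$, take $m=0$, $d_1=d$ and $p=\min\{1,d/(4n)\}$. Then (2) holds and $|\Pi|=2^d$, which proves both cases. From now on assume $\bar\tau>\tau_0$.

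**Case (a).** Take $m=1$, $d_1=d_2=d$, $K_1=16$, $\rho_1=1/\bar\tau$, and
$$\Delta_1^2=\frac{1024\log(2\bar\tau)}{\bar\tau},\qquad p=\min\Big\{1,\frac{c_0d}{n\Delta_1^2}\Big\}.$$
Then $L_1=\lceil\bar\tau/2\rceil$, and $K_1\Delta_1\le1/4$ because $\tau_0$ is large. The left side of (2) is at most
$$\tfrac1{16}+\tfrac1{\bar\tau}+48\sqrt{c_0}+c_0\le\tfrac14.$$
We have $|\Pi|=32^d$ and $p\gtrsim\min\{1,\tau d/(n\log(2\tau))\}$. For $d=1$ there is a single coin, so the pool has at most two members.

**Case (b).** Take
$$K_k=2^{k+4},\qquad\Delta_k=2^{k-6}4^{-m},\qquad\rho_k=2^{-k-6},\qquad d_k=\lceil d2^{-k}\rceil,$$
and $p=\min\{1,c_016^md/n\}$. Then $K_k\Delta_k=4^{k-m-1}\le1/4$, and
$$\sum_kL_k\le m+512\cdot16^m\sum_{k\ge1}(k+7)4^{6-k}\le C_116^m$$
for an absolute constant $C_1$. Let $m$ be the largest integer with $C_116^m\le\bar\tau$. Then $\sum_kL_k\le\bar\tau$ and $p\gtrsim\min\{1,\tau d/n\}$.

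Since every $\rho_j\le1/128$, for all $k\le m+1$ we have
$$n_k/d_k\le128\,c_0\,16^m\,64^{-k}.$$
It follows that $3K_k\Delta_k\sqrt{n_k/d_k}\le9\sqrt{c_0}\,2^{-k}$ and $n_{m+1}/d_{m+1}\le2c_0$. The left side of (2) is thus at most
$$\tfrac1{16}+\tfrac1{64}+9\sqrt{c_0}+2c_0\le\tfrac14.$$
Finally,
$$\log_2|\Pi|=d_{m+1}+\sum_{k\le m}(k+4)d_k\le7d+(m+2)^2=O(d+\log^2\tau).\qquad∎$$

**Remark C.1.** No gate state is visited twice in an episode, and the demonstrator is deterministic outside the gates. It may therefore draw its action for every state before the episode starts. This turns it into a pool of deterministic, stationary, optimal policies without changing the law of the data.

### C.3 Proof of Proposition 2.1

Let $\nu_1$ be uniform on $\Pi$. In episode $i$, roll out the Markov policy
$$\pi_h^i(a\mid x)=\sum_\pi\nu_i(\pi)\pi_h(a\mid x).$$
Choose a uniform step $h_i$, let $x^i$ and $a^i$ be its state and label, and set $\nu_{i+1}(\pi)\propto\nu_i(\pi)\pi_{h_i}(a^i\mid x^i)$. After $n$ episodes, output a uniformly random $\pi^i$.

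The predictive probabilities telescope, which gives
$$\prod_i\pi_{h_i}^i(a^i\mid x^i)\ge|\Pi|^{-1}\prod_i\pi_{h_i}^\star(a^i\mid x^i).$$
Taking logarithms and expectations,
$$\mathbb E\sum_i\frac1H\sum_h\mathbb E^{\pi^i}\Big[D_{\mathsf{KL}}\big(\pi_h^\star(\cdot\mid x_h)\,\|\,\pi_h^i(\cdot\mid x_h)\big)\Big]\le\log|\Pi|.$$

For any distributions $p$ and $q$, we have $D_{\mathsf{KL}}(p\|q)\ge-\log q(\operatorname{supp}p)\ge1-q(\operatorname{supp}p)$. Actions in the support of $\pi^\star$ have zero advantage, and every other action loses at most $\mu$. The performance difference lemma gives the claim. ∎

## D Proofs from Section 3

**Proof of Theorem 3.1.** Let $L=\min\{\tau,\lfloor H/2\rfloor\}\ge\tau/3$ and $\theta=1/(16\sqrt{\max\{n,L\}})$.

**The two instances.** The episode passes through one gate of length $L$ and center $0$. It then stays in an absorbing state whose private part stores the final counter $S$. In that state the demonstrator and both policies in $\Pi$ play $+1$. Put
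$$v(S)=\tfrac12\big(1+\sin(S/\sqrt L)\big).$$

- In instance $+$, the bias is $\theta$ and the absorbing state pays $\frac RHv(S)$ per step.
- In instance $-$, the bias is $-\theta$ and it pays $\frac RH(1-v(S))$ per step.

Rewards in the gate are zero. The instances have the same dynamics. By Lemma B.3(1) and $L\le\tau$, both satisfy Assumption 1.1, with policies that we call $\pi^+$ and $\pi^-$.

**The two policies have different values.** Let $s=1/\sqrt L$. Under $\pi^+$ the increments are i.i.d. and equal $a\in\{\pm1\}$ with probability $(1+\theta a)/8$. So $\mathbb Ee^{\mathrm isS}=\varphi^L$, where
$$\varphi=\tfrac34+\tfrac14\cos s+\tfrac{\mathrm i\theta}4\sin s.$$

The real part of $\varphi$ lies in $[1-\frac1{8L},1]$, and $0.84s\le\sin s\le s$. Therefore $|\varphi|^L\ge7/8$ and
$$0.2\,\theta\sqrt L\le L\arg\varphi\le0.3\,\theta\sqrt L.$$
Since $\theta\sqrt L\le1/16$, it follows that $\mathbb E\sin(sS)\ge\theta\sqrt L/6$. By symmetry,
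$$\mathbb E^{\pi^\pm}[v(S)]=\tfrac12\pm\kappa,\qquad\kappa\ge\theta\sqrt L/12\gtrsim\min\{1,\sqrt{\tau/n}\}.$$

**A blind learner cannot tell them apart.** The public states follow a fixed sequence. By Lemma B.3(2), the output of a blind learner, offline or online, is a randomized function of the $n$ coins, and this function is the same in both instances. Comparing each coin sequence with fair coins, Lemma B.3(5) and Pinsker's inequality bound the total variation distance between the two instances by $2\sqrt{8n\theta^2}\le1/2$.

Let $\hat v=\mathbb E^{\hat\pi}[v(S)]$, which is the same function of $\hat\pi$ in both instances. Then
$$\mathbb P_+(\hat v\le\tfrac12)+\mathbb P_-(\hat v\ge\tfrac12)\ge\tfrac12.$$
The absorbing state lasts at least $H/2$ steps. So in one of the two instances, the regret is at least $R\kappa/2$ with probability at least $1/4$.

Finally, apply Lemma B.2 with $\eta=\kappa/4\le1/8$. For some choice of $\psi$, the original learner has regret at least $R\kappa/4$ with probability at least $1/8$. ∎

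## E Proofs from Section 4

We use the testing bound for convex hypotheses (Le Cam, 1986, Chapter 16). Let two convex sets of distributions on a finite space be at squared Hellinger distance at least $\Delta$. Then some test on $n$ i.i.d. samples errs with probability at most $(1-\Delta/2)^n$ under every member of either set.

**Proof of Proposition 4.1.** For $\pi\in\Pi$, let $\mathcal Q_\pi$ be the set of trajectory laws of history-dependent policies under which every pair $(x_h,a_h)$ has the same law as under $\pi$. This set is cut out by linear constraints, so it is convex and compact. It is known to the learner, and all its members have value $J(\pi)$.

Run the test above for every pair $\pi,\pi'$ whose sets are at squared distance greater than $\varepsilon$. Return a policy that wins all its tests, or an arbitrary policy if there is none.

The law of a demonstration lies in $\mathcal Q_{\pi^\star}$. So with probability at least $1-|\Pi|e^{-n\varepsilon/2}=1-\delta$, the policy $\pi^\star$ wins all its tests. On this event $\hat\pi$ also wins all its tests, and hence it was not tested against $\pi^\star$. There are therefore $Q\in\mathcal Q_{\pi^\star}$ and $Q'\in\mathcal Q_{\hat\pi}$ with $D_{\mathsf H}^2(Q,Q')\le\varepsilon$.

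If $\pi^\star$ is optimal, then $Q$ almost surely takes only optimal actions, because it has the same state-action marginals. Both bounds now follow from Lemma B.1. ∎
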